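# A Short Proof of the Corrected Sink Characterization in a Binary Exclusive-or Skew Acyclic Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Finding a variable without children is the basic step of many causal ordering methods. For binary data with skew exclusive-or noises, the main theorem of Inazumi et al. characterizes such a variable by its conditional distribution given all other variables. In this paper, we show that the theorem is false as stated: a three-variable model violates it and is not identifiable. We then give a short, elementary proof of a corrected theorem. The original criterion is valid unless the variable has two interacting children whose noise log-odds are in the ratio 1:2. We also determine exactly which noise probabilities admit a failure.

## 1 Introduction

Conditional independences generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence. Assumptions on the noises can remove this ambiguity, as non-Gaussianity does for linear models [3].

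Inazumi et al. [1], [2] carried this idea over to binary variables with the binary exclusive-or skew acyclic model (BExSAM). Their main result, Theorem 1 in both papers, asserts that a variable is an endogenous sink if and only if its conditional probability given all other variables always equals $q$ or $1-q$ for one constant $q$. Their algorithm applies this test repeatedly.

However, the "if" direction is false, so the theorem has no proof at its stated strength. One failure is a matter of wording, since an isolated variable passes the test without being endogenous. The other is substantial, since a variable with two children can also pass. Our objective is therefore to prove, as simply as possible, what remains true. With no added assumption, we prove the "only if" direction, and we prove the equivalence for childless variables when $q$ is the noise probability of the tested variable. For unrestricted $q$, we prove the equivalence outside one explicit configuration. The proof uses only a sum of log-odds and the effect of flipping one bit.

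Section 2 reviews earlier work. Section 3 gives the model, the counterexample and the corrected theorem. Section 4 derives identifiability, and Section 5 shows that the correction is sharp. The proofs, which use no outside results, are in the appendices.

## 2 Related Work

The only earlier argument for the characterization that we know is the one in [1], [2]. It separates descendants from non-descendants, applies Bayes' rule, and compares four quotients, labeled (t4)–(t7) in [1]. The comparison treats two likelihood factors $\alpha$ and $\beta$ as common to all four quotients. These factors can change with the value of the selected child, and our counterexample exploits this.

Discrete additive noise models with two variables were analyzed in [5], [6]. In the binary case, a uniformly distributed cause makes the model reversible [6, Lemma 1]. Peters et al. [7] derived multivariate identifiability, within a model class, from the identifiability of conditioned pairs. Our counterexample violates their hypothesis because conditioning makes a cause uniform. A continuous example of the same phenomenon appears in [8, Section 3.2]. Ordering variables by removing sinks follows [4], [7].

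Our starting point, that the conditional log-odds of a variable consist of its own term and one term for each child, is standard for Bayesian networks [9]. Rolland et al. [10] used the continuous counterpart to detect sinks. Vo et al. [11] detect sinks in discrete data from the same conditional distributions that we use, assuming that randomness does not decrease along edges. We assume no such ordering. Our backward induction is of a kind familiar from gambling problems [12]. We have not found the counterexample or the corrected condition in the literature.

## 3 Model and Corrected Theorem

### 3.1 BExSAM

We use the model of [1].

**Definition 1.** A BExSAM consists of binary variables $X=\{x_1,\dots,x_d\}$ generated by
$$x_j=f_j(x_1,\dots,x_{j-1})\oplus e_j ,$$
where each $f_j$ is a Boolean function, $\oplus$ is addition modulo 2, and the noises $e_j\in\{0,1\}$ are independent with $0<p_j:=p(e_j=1)<1/2$. ∎

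We measure the skewness of $e_j$ by its log-odds
$$w_j=\ln\frac{1-p_j}{p_j}>0 .$$
For $k<j$, let $\Delta_kf_j=f_j|_{x_k=0}\oplus f_j|_{x_k=1}$. Then $x_j$ is a *child* of $x_k$, and $x_k$ a *parent* of $x_j$, when $\Delta_kf_j$ is not identically zero. A variable is *endogenous* if it has a parent. A *selection* $X_k=V$ assigns values $V=(v_j)_{j\ne k}$ to $X_k=X\setminus\{x_k\}$. Every selection has positive probability.

**Example 1.** Take the first three variables of Example 1 in [1],
$$x_1=e_1,\qquad x_2=x_1\oplus e_2,\qquad x_3=x_1x_2\oplus e_3,$$
with $p_1=p_2=1/3$ and $p_3=1/5$. Table 1 gives their distribution.

**Table 1.** The distribution in Example 1.

| $(x_2,x_3)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $45\,p(x_1=0,x_2,x_3)$ | 16 | 4 | 8 | 2 |
| $45\,p(x_1=1,x_2,x_3)$ | 4 | 1 | 2 | 8 |
| $p(x_1=1\mid x_2,x_3)$ | $1/5$ | $1/5$ | $1/5$ | $4/5$ |

### 3.2 Characterization

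We compare two conditions on a variable $x_k$.

1. $x_k$ has no children.
2. For some constant $q_k$, every selection satisfies $p(x_k=1\mid X_k=V)\in\{q_k,1-q_k\}$.

Theorem 1 of [1] asserts that condition 2 holds exactly when $x_k$ is endogenous and satisfies condition 1. The last row of Table 1 refutes this, because $x_1$ satisfies condition 2 and has two children.

No other test on the distribution can do better here. Table 1 is invariant under exchanging $x_1$ and $x_3$. The same distribution therefore arises from a BExSAM with all three edges reversed, in which $x_1$ is the sink. The following definition isolates the cause.

**Definition 2.** A variable $x_k$ is *resonant* if it has children $x_h$ and $x_m$, with $h<m$, such that $w_m=2w_h$ and $\Delta_kf_m$ depends on $x_h$. ∎

**Theorem 1.** Let $x_k$ be a variable of a BExSAM.

(a) Condition 1 holds if and only if condition 2 holds with $q_k=p_k$. In that case, $p(x_k=1\mid X_k=V)$ is $p_k$ where $f_k=0$ and $1-p_k$ where $f_k=1$. In particular, $x_k$ is then endogenous if and only if both values occur.

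(b) If $x_k$ is not resonant, conditions 1 and 2 are equivalent. ∎

*Proof.* Given in Appendix A. □

In Example 1, $x_1$ is resonant because $w_3=\ln4=2w_2$ and $\Delta_1f_3=x_2$. On the other hand, each of the following properties alone excludes all resonant variables.

- No $w_m$ equals $2w_h$. This covers almost all noise probabilities, and also equal ones.
- The DAG has no triangle. Resonance requires the edges $x_k\to x_h$, $x_h\to x_m$ and $x_k\to x_m$.
- Every $f_m$ is affine modulo 2, so that $\Delta_kf_m$ is constant.

## 4 Application to the Algorithm

### 4.1 Problem Setting

We are given the exact distribution of a BExSAM, but not its causal order. In this setting, the algorithm of [1] repeats three steps until no variable is left.

1. Choose any variable $x_k$ that satisfies condition 2 in the current distribution.
2. Record the more probable value of $x_k$ under each selection as its truth table. We also record $\min(q_k,1-q_k)$ as its noise probability.
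3. Marginalize over $x_k$.

### 4.2 Finding a Unique Causal Order and Functions

The causal order is unique only up to the choice of a topological order of the DAG. Theorem 1 shows that no further ambiguity remains.

**Proposition 1.** Suppose that a BExSAM $M$ has no resonant variable. Then every run of the procedure removes the variables in the reverse of a topological order, and returns the functions and noise probabilities of $M$. Any BExSAM with the same distribution, resonant or not, has the same DAG, functions and noise probabilities as $M$. ∎

*Proof.* Given in Appendix B. □

The artificial experiments in [1] use noise probabilities that are equal or are drawn from a continuous distribution. Proposition 1 thus applies to their models with probability one.

## 5 Discussion

The ratio 1:2 always permits a failure. Give the functions of Example 1 the log-odds $(w,w,2w)$ for any $w>0$. The conditional log-odds of $x_1$ are $w+w$ when $x_2=0$ and $w-w\pm2w$ when $x_2=1$, so condition 2 holds. Together with Theorem 1, this shows that conditions 1 and 2 are equivalent in all models with log-odds from a set $W\subset(0,\infty)$ if and only if $W$ contains no pair $w,2w$.

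We can also decide the question for each individual noise vector. Fix $k$. For $c>0$, put $R_d(c)=\{-c,c\}$, and for $j=d,\dots,k+1$ put
$$R_{j-1}(c)=R_j(c)\cup\{a:\ a-w_j\in R_j(c)\text{ and }a+w_j\in R_j(c)\}.$$

**Proposition 2.** Fix $p_1,\dots,p_d$ and $k$. There are Boolean functions for which $x_k$ has a child and satisfies condition 2 if and only if $w_k\in R_k(w_m)$ for some $m>k$ with $w_m>w_k$. ∎

*Proof.* Given in Appendix C. □

For example, the log-odds $(3,1,2,4)$ give $R_1(4)=\{0,\pm1,\pm2,\pm3,\pm4\}$, which contains $w_1=3$. Requiring distinct noise probabilities would therefore not repair the original statement.

## 6 Conclusion

We showed that skewness alone guarantees neither the sink characterization nor the identifiability of a BExSAM. Both hold when no variable is resonant, and the proof needs only one bit-flipping identity. The same identity determines all noise probabilities for which the original criterion can mistake a parent for a sink.

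## Appendix A: Proof of Theorem 1

For $v\in\{0,1\}^d$, let $\epsilon_j(v)=v_j\oplus f_j(v_1,\dots,v_{j-1})$. Then $p(X=v)=\prod_j(1-p_j)\exp(-w_j\epsilon_j(v))$. Writing $V^b$ for the selection $V$ completed by $x_k=b$, we obtain
$$\ln\frac{p(x_k=0\mid X_k=V)}{p(x_k=1\mid X_k=V)}=\sum_{j=k}^d t_j(V),\qquad t_j(V)=w_j\bigl(\epsilon_j(V^1)-\epsilon_j(V^0)\bigr).$$
Here $t_k=(-1)^{f_k}w_k$, and $|t_j|=w_j\,\Delta_kf_j$ for $j>k$. View the partial sums $L_j=t_k+\dots+t_j$ as a walk with steps $t_j$. Condition 2 says that $|L_d|$ is a constant $c$, and the choice $q_k=p_k$ corresponds to $c=w_k$.

For $j>k$, flipping $v_j$ negates $t_j$ and leaves the earlier steps unchanged. Hence
$$L_j\text{ equals }L_{j-1}(V)\pm t_j(V)\text{ at }V\text{ and at its flip in }v_j.\tag{1}$$

**(a)** If $x_k$ has no children, then $L_d=(-1)^{f_k}w_k$, which gives the stated probabilities. Suppose that $x_k$ has a child. By (1), $\max_V|L_j|$ never decreases with $j$. It increases strictly at the first child, before which $|L_j|$ is constantly $w_k$. Thus $\max_V|L_d|>w_k$, and condition 2 fails for $q_k=p_k$.

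**(b)** Suppose that $x_k$ has a child and $|L_d|\equiv c$. We show that $x_k$ is resonant. Let $S=\{-c,0,c\}$. Since $0<w_k<c$ by the proof of (a), the walk starts outside $S$ and ends in $S$. Let $h>k$ be the largest index such that $L_{h-1}(V)\notin S$ for some $V$, and let $V'$ be this $V$ with $v_h$ flipped.

By (1), $L_h(V)$ and $L_h(V')$ are points of $S$ whose midpoint is not in $S$. After exchanging $V$ and $V'$ if necessary, $L_h(V)=0$ and $|L_h(V')|=c$. So $x_h$ is a child of $x_k$, and $2w_h=c$.

If a step $t_j$ with $j>h$ is nonzero and starts at $a$, then (1) and the choice of $h$ put $a$ and $a\pm w_j$ in $S$. This forces $a=0$ and $w_j=c$. Consequently, the walk at $V'$ never moves after $h$. The walk at $V$ must leave $0$, at some step $m>h$. Thus $w_m=c=2w_h$, and $\Delta_kf_m$ is $1$ at $V$ and $0$ at $V'$. Since $V$ and $V'$ differ only in $v_h$, the variable $x_k$ is resonant. □

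## Appendix B: Proof of Proposition 1

By Theorem 1(a), a childless variable of any BExSAM is eligible in step 1, and step 2 records its true function and noise probability. Step 3 leaves the BExSAM obtained by deleting that variable, and deletion creates no resonant variable.

In $M$, the last remaining variable is always eligible, and every eligible variable is childless by Theorem 1(b). By induction, every run follows a reverse topological order and returns $M$.

Let $M'$ be a BExSAM with the same distribution. By the first paragraph, removing its variables from last to first is a run of the procedure that returns $M'$. Hence $M'$ has the functions and noise probabilities of $M$, and therefore the same DAG. □

## Appendix C: Proof of Proposition 2

**($\Rightarrow$)** Appendix A gives $|L_d|\equiv w_m>w_k$ for some $m>k$. Write $R_j=R_j(w_m)$. If $L_j$ takes its values in $R_j$, then $L_{j-1}$ takes its values in $R_{j-1}$ by (1). Downward induction gives $L_k\in R_k$. Since $L_k=\pm w_k$ and $R_k$ is symmetric about $0$, we have $w_k\in R_k$.

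**($\Leftarrow$)** Again write $R_j=R_j(w_m)$. Put $f_j=0$ for $j\le k$, so that $L_k=w_k\in R_k$. For $j>k$, suppose that $f_1,\dots,f_{j-1}$ have been chosen so that $L_{j-1}$ takes its values in $R_{j-1}$. Let $g_j$ be the indicator of $L_{j-1}\notin R_j$. It depends only on the variables $x_i$ with $i<j$ and $i\ne k$. Put $f_j=x_kg_j$, so that $\Delta_kf_j=g_j$.

Where $g_j=0$, we have $L_j=L_{j-1}\in R_j$. Where $g_j=1$, we have $L_j=L_{j-1}\pm w_j\in R_j$ by the definition of $R_{j-1}$. By induction, $|L_d|\equiv w_m$, which is condition 2. Since $w_m\ne w_k$, Theorem 1(a) shows that $x_k$ has a child. □
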